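# Gradient Ranges and Singular Hessians of Spectral Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectral function is a function $F$ of a real symmetric $n\times n$ matrix that is unchanged by orthogonal similarity. We ask how small the range of its gradient can be, and when its Hessian can be singular everywhere. For a $C^1$ spectral function on the traceless matrices and any $X\ne0$, we prove that the gradients fill, up to a null set, a ball of radius $|F(X)-F(0)|/(250\,n^{5/2}\|X\|)$. If $F$ also has a quadratic expansion at every point, then its oscillation on a ball about the origin is controlled by the integral of $|\det\nabla^2F|$ over a larger ball. This is an estimate of Alexandrov type, with no convexity and no boundary condition. Finally, a $C^1$ spectral function on the space of all symmetric matrices has a gradient range of measure zero exactly when it is a function of the trace or satisfies $F(X+tI)=F(X)+ct$ for a constant $c$.

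## 1 Introduction

A function $F$ on the real symmetric $n\times n$ matrices is *spectral* if $F(UXU^T)=F(X)$ for all orthogonal $U$. Equivalently $F=f\circ\lambda$, where $\lambda$ lists the eigenvalues and $f$ is a symmetric function on $\mathbb R^n$. Lewis and Sendov [12] showed that quadratic expansions pass from $f$ to $F$. They computed the eigenvalues of the resulting Hessian and showed that, for strictly convex $f$, positive definiteness passes to $F$ as well.

Their results concern the two ends of the spectrum of the Hessian. We are interested in a question about an arbitrary position in the spectrum, with no convexity assumed.

*Can the Hessian of a spectral function be singular at every point, other than for a trivial reason? If not, how large must its determinant be?*

Without symmetry the first part has a long history. Hesse claimed that a form with identically singular Hessian depends on fewer variables after a linear substitution. Gordan and Noether [5] disproved this in five or more variables; a standard example is $x_1x_4^2+x_2x_4x_5+x_3x_5^2$. We have not found either part of the question treated for spectral functions.

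We show that Hesse's claim is true for spectral functions, in a quantitative form. Let $F$ be a $C^1$ spectral function on the traceless matrices, a space of dimension $\nu$. Then almost every point of some ball of radius

$$\frac{|F(X)-F(0)|}{250\,n^{5/2}\,\|X\|}$$

is a gradient of $F$ (Corollary 4.2). The statement resembles Bloch's covering theorem for holomorphic maps. The ball cannot always be centred at the origin, and the denominator must grow at least linearly in $n$. If $F$ also has a quadratic expansion at every point, then

$$|F(X)-F(0)|\le 500\,n^{11/2}\,\|X\|\left(\frac1{\omega_\nu}\int_{\|Y\|\le40n^2\|X\|}|\det\nabla^2F(Y)|\,dY\right)^{1/\nu},$$

where $\omega_\nu$ is the volume of the unit ball (Theorem 6.2). The classical estimate of Alexandrov [4, Lemma 9.2] contains a boundary term, and it says nothing about a function satisfying the maximum and minimum principles. Here orthogonal invariance takes the place of the boundary term.

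On the space of all symmetric matrices, we classify the $C^1$ spectral functions whose gradient range is null (Theorem 5.1). Among those with quadratic expansions everywhere, we then find all whose Hessian has a constant eigenvalue (Theorem 6.4).

The closest earlier work concerns developability. For $C^2$ functions with singular Hessian, Hartman and Nirenberg [6] showed that the gradient is constant along lines through the points of maximal rank. For a $C^2$ function on all traceless matrices, their lemma quickly yields the qualitative conclusion that a singular Hessian forces $F$ to be constant (Note 4.3), but it gives no estimate. Developability was extended to $W^{2,p}$ functions, with $p$ large enough, by Jerrard and Pakzad [8]. For $C^1$ functions of two variables it is due to Pogorelov [14] and Korobkov [9]. Recently Hu [7] proved, in every dimension, that for a nonaffine $C^1$ function each gradient lies in the closure of the interior of the gradient range or is an asymptotic gradient value.

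Our classification needs more precise information on the level sets of a $C^1$ gradient in any dimension, and Theorem 5.2 supplies it without using symmetry. We do not determine the optimal powers of $n$ in the estimates.

The proofs follow the gradient flow of $f-\langle p,\cdot\rangle$ while the vector $p$ moves slowly. A degree argument produces a trajectory that ends near its starting point, at almost its initial energy. Symmetry makes certain hyperplanes $x_i=x_j$ passable in one direction only, and this confines the trajectory to a pointed cone. If the gradient range were small, the trajectory would spend a definite time far out in the cone and lose too much energy.

## 2 Notation and definitions

Throughout, $n\ge2$. We write $S^n$ for the real symmetric matrices with the trace inner product, and $S^n_0$ for the traceless ones, so that $\nu=\dim S_0^n=n(n+1)/2-1$. The vector $\lambda(X)$ lists the eigenvalues of $X$ in nonincreasing order.

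The standard basis of $\mathbb R^n$ is $e^1,\dots,e^n$. The hyperplane of vectors with zero sum is $\mathbb R^n_0$, and $\pi$ is the orthogonal projection onto it. In any Euclidean space $E$, $B(x,r)$ is the closed ball and $\operatorname{vol}$ is Lebesgue measure. Derivatives and determinants are taken in the space on which the function is defined.

**Definition 2.1** ([12]) *A function $F$ on $E$ has a (weak) **quadratic expansion** at $x$ if there are a vector $\nabla F(x)$ and a self-adjoint operator $\nabla^2F(x)$ such that*

$$F(x+h)=F(x)+\langle\nabla F(x),h\rangle+\tfrac12\langle h,\nabla^2F(x)h\rangle+o(\|h\|^2).$$

Let $F$ be a $C^1$ spectral function on $S^n$ or $S^n_0$, and put $f(x)=F(\operatorname{Diag}x)$. Then $f$ is symmetric and $C^1$. By [10], $\nabla F(U(\operatorname{Diag}x)U^T)=U(\operatorname{Diag}\nabla f(x))U^T$ for orthogonal $U$. Hence

$$\nabla F(B(0,R))=\lambda^{-1}\big(\nabla f(B(0,R))\big)\quad\text{for all }R>0. \tag{1}$$

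The symmetry of $f$ also gives

$$x_i=x_j\ \Longrightarrow\ \langle e^i-e^j,\nabla f(x)\rangle=0. \tag{2}$$

In particular, $\nabla f(0)=0$ when $f$ is defined on $\mathbb R^n_0$.

We use two more standard facts. The first is $\|\lambda(X)-\lambda(Y)\|\le\|X-Y\|$ (see [2]). The second is Weyl's integration formula (see [1, Section 4.1]): for every permutation invariant Borel set $Y$,

$$\operatorname{vol}\lambda^{-1}(Y)=c\int_Y\prod_{i<j}|y_i-y_j|\,dy. \tag{3}$$

It holds for $S^n$ and $\mathbb R^n$, and also for $S^n_0$ and $\mathbb R^n_0$, with a constant $c>0$ independent of $Y$.

## 3 Supporting results

The two lemmas in this section do not involve symmetry. Here $E$ is a Euclidean space of dimension $m\ge1$.

The first lemma constructs a continuous family of paths, each of which spends some time away from a given set. The shifted grids in its proof are a familiar device of dimension theory; see [13].

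**Lemma 3.1** *Let $Y\subset E$ be compact. Let $y_0,\rho\in E$, $r,\varepsilon>0$, $q\ge0$ and $0<\theta<1$, and let $N>m$ be an integer. Suppose that*

$$\operatorname{vol}(B(z,\varepsilon)\setminus Y)>\theta\operatorname{vol}B(z,\varepsilon)\quad\text{for all }z\in B(y_0,r)-[0,N(1+q)]\rho .$$

*Put $J=\bigcup_{k=0}^{N-1}[2k,2k+1]$. Then there are $\gamma>0$ and a continuous map $p:B(y_0,r)\times[0,2N]\to E$ with the following properties for every $y$.*

*(i) We have $p(y,2N)=y$ and $\|p(y,0)-y+N(1+q)\rho\|\le\varepsilon$. The whole path $p(y,\cdot)$ lies in $B(y,N(1+q)\|\rho\|+\varepsilon)$.*

*(ii) The path is affine between consecutive integers. Its velocity is $\rho$ on the intervals of $J$, and lies in $B(q\rho,2\varepsilon)$ on the other intervals.*

*(iii) The set $\{s\in J:\operatorname{dist}(p(y,s),Y)\ge\gamma\}$ has measure at least $(N-m)\theta$.*

**Proof.** Call $g\in E$ *good* if $\{s\in[0,1]:g+s\rho\notin Y\}$ has measure greater than $\theta$. Put

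$$z_k(y)=y-(N-k)(1+q)\rho,\qquad k=0,\dots,N.$$

Let $k<N$. Integrating the hypothesis over the centres $z_k(y)+s\rho$, $0\le s\le1$, and applying Fubini's theorem, we find a good point in the interior of $B(z_k(y),\varepsilon)$.

By compactness there are a finite set $G$ of good points and a number $\delta>0$ such that every $z_k(y)$ with $k<N$ is within $\varepsilon-\delta$ of $G$. Since $Y$ is closed and $G$ is finite, there is $\gamma>0$ such that, for each $g\in G$, the set $\{s\in[0,1]:\operatorname{dist}(g+s\rho,Y)\ge\gamma\}$ has measure at least $\theta$.

Fix orthonormal coordinates and a number $a$ with $0<a<\delta/\sqrt m$. For $0\le k<N$, the $k$th grid consists of the hyperplanes on which some coordinate belongs to $a(\mathbb Z+k/N)$. Define

$$\psi_k(y)=\min\{1,\ (2N/a)\operatorname{dist}(y,\ k\text{th grid})\}.$$

Each coordinate of $y$ is at distance less than $a/(2N)$ from $a(\mathbb Z+k/N)$ for at most one $k$. So $\psi_k(y)=1$ for at least $N-m$ indices $k$.

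For each closed cube $Q$ of the $k$th grid that meets $B(y_0,r)$, choose $g_Q\in G$ within $\varepsilon$ of $z_k(y)$ for all $y\in Q\cap B(y_0,r)$. On that set put $w_k(y)=\psi_k(y)(g_Q-z_k(y))$. Since $\psi_k$ vanishes on the faces of the cubes, $w_k$ is well defined and continuous, and $\|w_k\|\le\varepsilon$. Put $w_N=0$, and define

$$p(y,2k)=z_k(y)+w_k(y)\quad(0\le k\le N),\qquad p(y,2k+1)=p(y,2k)+\rho\quad(0\le k<N),$$

with affine interpolation in between. Properties (i) and (ii) follow directly. Property (iii) holds because $p(y,2k)\in G$ whenever $\psi_k(y)=1$. ■

The second lemma finds a trajectory that returns near its starting point.

**Lemma 3.2** *Let $f:E\to\mathbb R$ be $C^2$. Suppose that $x_0,y_0\in E$ and $d,r,\eta>0$ satisfy*

$$f(x_0+v)\ge f(x_0)+\langle y_0,v\rangle-\eta\quad\text{for all }\|v\|\le d. \tag{4}$$

*Let $p$ be a map as in Lemma 3.1, let $\chi\ge0$ be a Lipschitz function on $E$ with compact support, and let $T>0$. Then there are $y\in B(y_0,r)$ and $\tau\in[0,T]$ with the following property. Write $p(s)=p(y,s)$, and let $\xi$ solve*

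$$\dot\xi(s)=\tau\chi(\xi(s))\big(p(s)-\nabla f(\xi(s))\big),\qquad \xi(0)=x_0. \tag{5}$$

*Then $\xi(2N)\in B(x_0,d)$, and the number*

$$W=\int_0^{2N}\Big(\tau\chi(\xi)\|p-\nabla f(\xi)\|^2+\langle\dot p,\xi-x_0\rangle\Big)\,ds \tag{6}$$

*satisfies either $W\le\eta-rd$, or else $\tau=T$ and $W\le\eta$.*

**Proof.** The solution of (5) exists on $[0,2N]$ and depends continuously on $(\tau,y)$. Consider the maps

$$\Psi_\tau(y)=y-y_0+\frac rd\big(\xi(2N)-x_0\big),\qquad y\in B(y_0,r).$$

We have $\Psi_0(y)=y-y_0$. By homotopy invariance of the Brouwer degree, either some $\Psi_\tau$ has a zero with $\|y-y_0\|=r$, or $\Psi_T$ has a zero. Fix such a pair $(\tau,y)$. Then $v=\xi(2N)-x_0=-(d/r)(y-y_0)$ has norm at most $d$.

The function

$$h(s)=f(\xi(s))-f(x_0)-\langle p(s),\xi(s)-x_0\rangle$$

vanishes at $0$, and its derivative is the negative of the integrand in (6). Since $p(2N)=y$, inequality (4) gives

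$$W=-h(2N)\le\eta+\langle y-y_0,v\rangle=\eta-\frac dr\|y-y_0\|^2 .$$

Both alternatives follow. ■

**Note 3.3** *The zeros of $\chi$ are equilibria of (5). So if $\chi(x_0)>0$, then $\chi(\xi(s))>0$ for all $s$.*

## 4 The range of the gradient

This section contains the main estimate.

**Theorem 4.1 (Covering)** *Let $f:\mathbb R^n_0\to\mathbb R$ be symmetric and $C^1$. Suppose that $f(x)\ne f(0)$, and put*

$$\varepsilon=\frac{|f(x)-f(0)|}{250\,n^{5/2}\|x\|},\qquad M=\max_{B(0,2\|x\|)}\|\nabla f\|.$$

*Then for every $\theta\in(0,1)$ there is $z\in\mathbb R^n_0$ with $\|z\|\le2M$ such that*

$$\operatorname{vol}\Big(B(z,\varepsilon)\setminus\nabla f\big(B(0,20n^2\|x\|/\theta)\big)\Big)\le\theta\operatorname{vol}B(z,\varepsilon). \tag{7}$$

**Proof.** We may assume that $f$ is smooth. Indeed, convolution with radial mollifiers gives smooth symmetric functions that converge to $f$, together with their gradients, uniformly on compact sets. Along a subsequence the corresponding centres converge to some $z$. The gradient images in (7) eventually lie in any given neighbourhood of the compact image belonging to $f$. So (7) passes to the limit.

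Replacing $f$ by $u\mapsto\pm(f(\|x\|u)-f(0))/\|x\|$, we may also assume that

$$\|x\|=1,\qquad f(0)=0,\qquad f(x)=-L<0,\qquad\text{where }L=250\,n^{5/2}\varepsilon.$$

*Step 1: a point of support.* Let $\varphi(t)=-\log(1-t/2)$. The quotient $-f(u)/\varphi(\|u\|)$ tends to zero as $\|u\|\uparrow2$. It also tends to zero as $u\to0$, because $\nabla f(0)=0$. It therefore attains its maximum $c\ge L/\log2$ at a point $x_0$ with $t=\|x_0\|\in(0,2)$. By symmetry we may take the entries of $x_0$ in nonincreasing order.

The function $f+c\,\varphi(\|\cdot\|)$ is nonnegative on $\{\|u\|<2\}$ and vanishes at $x_0$. Hence

$$y_0:=\nabla f(x_0)=-\mu x_0,\qquad \mu=\frac c{t(2-t)}.$$

Let $\sigma=(x_0)_1-(x_0)_n$. Since the entries of $x_0$ sum to zero, we have $2t/\sqrt n\le\sigma\le\sqrt2\,t<2\sqrt2$. Define

$$r=\frac{\mu\sigma}3,\qquad d=\frac{21n^2\varepsilon}\mu,\qquad\eta=2n^2\varepsilon\sigma,\qquad\text{so that}\quad rd=7n^2\varepsilon\sigma.$$

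We have

$$\mu\sigma(2-t)=\frac{c\sigma}t\ge\frac{2L}{\sqrt n\log2}\ge700\,n^2\varepsilon\ge30\mu d.$$

Thus $d\le\sigma(2-t)/30$. In particular $d\le t/10$, $d\le(2-t)/10$ and $d\le\sigma/15$.

At a point of norm $s\in(0,2)$, the eigenvalues of the Hessian of $\varphi(\|\cdot\|)$ are among $(2-s)^{-2}$ and $(s(2-s))^{-1}$. Both numbers are at most $2/(s(2-s)^2)$. On $B(x_0,d)$ they are therefore at most $3/(t(2-t)^2)$. By Taylor's formula, for $\|v\|\le d$,

$$f(x_0+v)-f(x_0)-\langle y_0,v\rangle\ge-\frac{3\mu d^2}{2(2-t)}\ge-\frac32\cdot21n^2\varepsilon\cdot\frac\sigma{30}\ge-\eta .$$

So (4) holds.

*Step 2: a pointed cone.* Let $j$ be the number of entries of $x_0$ that are at least $((x_0)_1+(x_0)_n)/2$, so that $1\le j<n$. Put

$$\alpha_i=e^i-e^n\quad(1\le i\le j),\qquad \alpha_i=e^1-e^i\quad(j<i<n),$$

and

$$P=\{u\in\mathbb R^n_0:\langle\alpha_i,u\rangle\ge0\text{ for all }i\}.$$

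Then $\sigma/2\le\langle\alpha_i,x_0\rangle\le\sigma$ for every $i$. Since $\sqrt2\,d<\sigma/2$, the ball $B(x_0,d)$ lies in the interior of $P$. The vectors $\alpha_i$ have nonnegative inner products with one another, so they belong to $P$.

Every $u\in\mathbb R^n_0$ equals the projection of $u-u_n(1,\dots,1)^T$, and so

$$u=\langle\alpha_1,u\rangle\,\pi\Big(e^1+\sum_{j<i<n}e^i\Big)+\sum_{1<i\le j}\langle\alpha_i,u\rangle\,\pi e^i-\sum_{j<i<n}\langle\alpha_i,u\rangle\,\pi e^i .$$

The first projected vector has norm at most $\sqrt n/2$, and the others have norm at most $1$. Define

$$\rho=\varepsilon\Big(\frac{\sqrt n}2\alpha_1+\sum_{1<i<n}\alpha_i\Big).$$

Using $\sqrt n/2+n-2\le33n/32$, we obtain

$$\langle\rho,u\rangle\ge\varepsilon\|u\|\ \ (u\in P),\qquad\langle\rho,x_0\rangle\le\tfrac{33}{32}n\varepsilon\sigma,\qquad\|\rho\|\le\tfrac32n\varepsilon. \tag{8}$$

*Step 3: the trajectory.* Put $R=20n^2/\theta$ and $Y=\nabla f(B(0,R))$. We have $\|y_0\|\le M$, $r\le\sqrt2M/3$ and $3n\|\rho\|\le L/50\le M/50$. So every point of $B(y_0,r)-[0,3n]\rho$ has norm at most $2M$. Suppose that none of these points satisfies (7).

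Lemma 3.1 then applies with $m=n-1$, $N=n$ and $q=2$, and provides $p$ and $\gamma$. Apply Lemma 3.2 with a function $\chi$ equal to $1$ on $B(0,R)$, and with $T=\varepsilon R/\gamma^2$. By (8) and Lemma 3.1(ii),

$$\langle\dot p(s),u\rangle\ge0\quad\text{for all }u\in P\text{ and almost all }s. \tag{9}$$

We claim that $\xi$ stays in $P$. This is clear if $\tau=0$, so let $\tau>0$. Taking $u=\alpha_i$ in (9), we get

$$\langle\alpha_i,p(s)\rangle\le\langle\alpha_i,y\rangle\le-\mu\sigma/2+\sqrt2\,r<0\quad\text{for all }s.$$

By (2), (5) and Note 3.3, the $C^1$ function $\langle\alpha_i,\xi(\cdot)\rangle$ has a strictly negative derivative at each of its zeros. It is positive at the final time, since $\xi(2n)\in B(x_0,d)$. Hence it has no zeros, and the claim follows.

Now write $W=W_1-W_2$, where

$$W_1=\int_0^{2n}\Big(\tau\chi(\xi)\|p-\nabla f(\xi)\|^2+\langle\dot p,\xi\rangle\Big)ds,\qquad W_2=\langle p(2n)-p(0),x_0\rangle .$$

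The integrand of $W_1$ is nonnegative by (9). By Lemma 3.1(i) and (8),

$$W_2\le(3n+1)\langle\rho,x_0\rangle\le4n^2\varepsilon\sigma .$$

Thus $W\ge-4n^2\varepsilon\sigma>\eta-rd$, and the second alternative of Lemma 3.2 must hold. So $\tau=T$ and

$$W_1\le\eta+W_2\le6n^2\varepsilon\sigma<17n^2\varepsilon. \tag{10}$$

On the other hand, consider a time $s$ in the set of Lemma 3.1(iii). If $\|\xi(s)\|\le R$, the first term in the integrand of $W_1$ is at least $T\gamma^2=\varepsilon R$. Otherwise the second term is $\langle\rho,\xi(s)\rangle\ge\varepsilon R$. These times have measure at least $\theta$, so $W_1\ge\theta\varepsilon R=20n^2\varepsilon$. This contradicts (10). ■

We now pass to matrices.

**Corollary 4.2** *Let $F$ be a $C^1$ spectral function on $S^n_0$. Suppose that $F(X)\ne F(0)$, and put $\varepsilon=|F(X)-F(0)|/(250\,n^{5/2}\|X\|)$. Then:*

*(i) the set $\nabla F(S^n_0)$ contains almost every point of some ball of radius $\varepsilon$ in $S^n_0$;*

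*(ii) $\operatorname{vol}\nabla F\big(B(0,40n^2\|X\|)\big)\ge\omega_\nu\big(\varepsilon/(2n^3)\big)^\nu$.*

**Proof.** We apply Theorem 4.1 at $x=\lambda(X)$.

(i) Let $\theta\downarrow0$, and let $z$ be a limit point of the centres. Then $\nabla f(\mathbb R^n_0)$ contains almost every point of $B(z,\varepsilon)$. This range is permutation invariant, so we may take $z$ with nonincreasing entries. Then $\lambda$ maps $B(\operatorname{Diag}z,\varepsilon)$ into $B(z,\varepsilon)$, and (1) and (3) complete the proof.

(ii) Take $\theta=1/2$. Put $Y=\nabla f(B(0,40n^2\|X\|))$, $m=n-1$ and $\delta=1/(2n^3)$. An $m$-dimensional ball contains the double cone over an equatorial disc, so $2\omega_{m-1}\le m\omega_m$. The points of $B(z,\varepsilon)$ within $\delta\varepsilon$ of a given hyperplane therefore make up a fraction at most $m\delta$ of the ball.

Removing these points for all the hyperplanes $y_i=y_j$ removes at most a quarter of the ball. Hence $Y$ has a subset of volume at least $\frac14\operatorname{vol}B(z,\varepsilon)\ge\operatorname{vol}B(0,\delta\varepsilon)$ on which $|y_i-y_j|\ge\sqrt2\,\delta\varepsilon$ for all $i\ne j$. On $B(0,\delta\varepsilon)$ the reverse inequalities hold. By (3),

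$$\operatorname{vol}\lambda^{-1}(Y)\ge\operatorname{vol}\lambda^{-1}(B(0,\delta\varepsilon))=\omega_\nu(\delta\varepsilon)^\nu .$$

Now use (1). ■

**Note 4.3** *The geometry behind the theorem is simple when $f$ is $C^2$ on $\mathbb R^n_0$ and its Hessian is singular everywhere. By [6, Lemma 2], through each point of maximal rank there passes a complete line on which $\nabla f$ is constant. Let $v$ be its direction. The line crosses every hyperplane $x_i=x_j$ with $v_i\ne v_j$, so (2) forces that constant to be zero. Thus $\nabla f$ vanishes on the open set of points of maximal rank. The maximal rank is then zero, and $f$ is constant.*

## 5 Spectral functions with a null gradient range

On the whole of $S^n$ the gradient range can be small for two obvious reasons. We show that there are no others.

**Theorem 5.1** *Let $F$ be a $C^1$ spectral function on $S^n$. Then $\nabla F(S^n)$ has measure zero if and only if one of the following holds:*

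*(a) $F(X)$ depends only on $\operatorname{tr}X$;*

*(b) there is a constant $c$ such that $F(X+tI)=F(X)+ct$ for all $X\in S^n$ and $t\in\mathbb R$.*

The proof uses the following weak form of developability, which holds for arbitrary $C^1$ functions.

**Theorem 5.2** *Let $f$ be a $C^1$ function on a Euclidean space $E$ of dimension $m\ge1$. Let $\Omega\subset E$ be a bounded open set such that $\nabla f(\overline\Omega)$ has measure zero. Then every $x_0\in\Omega$ belongs to the convex hull of*

$$\{x\in\partial\Omega:\nabla f(x)=\nabla f(x_0)\}.$$

**Proof.** Put $y_0=\nabla f(x_0)$ and suppose that the conclusion fails. By separation, there are a unit vector $u$ and $a>0$ such that $\nabla f\ne y_0$ on the compact set

$$A=\{x\in\partial\Omega:\langle u,x-x_0\rangle\le a\}.$$

Choose $\delta,r>0$ such that $\|\nabla f-y_0\|\ge4r$ on $A+B(0,2\delta)$. This set does not contain $x_0$. Let $D$ be the diameter of $\Omega$, let $\chi=\operatorname{dist}(\cdot,E\setminus\Omega)$, and put

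$$K=\{x\in\overline\Omega:\operatorname{dist}(x,A)\ge\delta,\ \langle u,x-x_0\rangle\le a\}.$$

The set $K$ is compact and misses $\partial\Omega$, so $\min_K\chi>0$.

Choose $\theta<1$ with $\theta(a+D)>D$. Then choose $N>m$ with

$$(N-m)\,\theta\,(a+D)\ge(N+2)D. \tag{11}$$

For $d>0$ define

$$\beta=\frac{rd}{2(N+1)D},\qquad\eta=\frac{\beta D}2,\qquad\varepsilon=\frac\beta{2N},\qquad\rho=\beta u.$$

The number $\eta$ is a fixed multiple of $d$, and $f$ is differentiable at $x_0$. So we can fix $d<\delta$ so small that $(N+1)\beta\le r$ and (4) holds with $\eta/2$ in place of $\eta$.

Let $g$ be a smooth function so close to $f$, in the $C^1$ norm on $\overline\Omega\cup B(x_0,d)$, that:

- $g$ satisfies (4), with the same $y_0$;
- $\|\nabla g-\nabla f\|\le r$ on $\overline\Omega$;
- the set $Y=\nabla g(K)$ has volume less than $(1-\theta)\operatorname{vol}B(0,\varepsilon)$.

The last condition can be met because $\nabla f(K)$ is a compact null set.

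Apply Lemma 3.1 with $q=0$. Then apply Lemma 3.2 to $g$, with $T$ so large that $T\gamma^2\min_K\chi\ge\beta(a+D)$. The path $p$ lies in $B(y_0,2r)$ and has length at most $(N+1)\beta$. By Note 3.3, $\xi$ stays in $\Omega$. Consequently

$$\int_0^{2N}\langle\dot p,\xi-x_0\rangle\,ds\ge-(N+1)\beta D=-rd/2 .$$

Since $\eta<rd/2$, the first alternative of Lemma 3.2 is impossible. So $\tau=T$ and $W\le\eta$. It follows that

$$\int_0^{2N}\|p-\nabla g(\xi)\|\,\|\dot\xi\|\,ds=\int_0^{2N}T\chi(\xi)\|p-\nabla g(\xi)\|^2ds\le\eta+\frac{rd}2<r\delta .$$

Whenever $\xi$ is within $2\delta$ of $A$, we have $\|p-\nabla g(\xi)\|\ge r$. So $\xi$ travels a distance less than $\delta$ in that region, and it never comes within $\delta$ of $A$. At each time, therefore, either $\xi\in K$ or $\langle u,\xi-x_0\rangle>a$.

In both cases the integrand in (6) is at least $\beta a$ at the times described in Lemma 3.1(iii). It is at least $-\beta D$ on the rest of $J$, and at least $-2\varepsilon D$ outside $J$. By (11),

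$$W\ge(N-m)\theta\beta(a+D)-N\beta D-2N\varepsilon D\ge\beta D=2\eta,$$

a contradiction. ■

Let $e=n^{-1/2}(1,\dots,1)^T$ and $t(x)=\langle e,x\rangle$. We call a line parallel to $e$ *vertical*.

**Lemma 5.3** *Let $f:\mathbb R^n\to\mathbb R$ be symmetric and $C^1$, and suppose that $\nabla f(\mathbb R^n)$ has measure zero. If $\pi\nabla f(x_0)\ne0$, then there is $w\in\mathbb R^n_0$ with $\|w\|\le2n^{5/2}\|\pi x_0\|$ such that*

$$\nabla f(w+se)=\nabla f(x_0)\quad\text{for all }s\in\mathbb R.$$

**Proof.** Put $y_0=\nabla f(x_0)$. Join the indices $i$ and $j$ when $(y_0)_i\ne(y_0)_j$. Since $\pi y_0\ne0$, this graph is connected. By (2), if $i$ and $j$ are joined, then $x_i\ne x_j$ at every point $x$ with $\nabla f(x)=y_0$.

For each edge take the vector $\alpha=\pm(e^i-e^j)$ that has $\langle\alpha,x_0\rangle>0$. These vectors form a set $\mathcal A$ that spans $\mathbb R^n_0$. Define

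$$P=\{x:\langle\alpha,x\rangle>0\text{ for all }\alpha\in\mathcal A\},\qquad Z=\{x\in\overline P:\nabla f(x)=y_0\}.$$

Then $Z$ is closed, contains $x_0$, and is contained in $P$.

For $b\in(1,2)^{\mathcal A}$, let $\ell_b(x)=\sum_\alpha b_\alpha\langle\alpha,x\rangle$. By connectedness, $\ell_b(x)\ge\max_ix_i-\min_ix_i$ on $\overline P$. Hence

$$n^{-1/2}\|\pi x\|\le\ell_b(x)\le2n^2\|\pi x\|\qquad(x\in\overline P). \tag{12}$$

We claim that for every $x'\in Z$ and $s\in\mathbb R$, the slice $Z_s=\{x\in Z:t(x)=s\}$ contains a point at which $\ell_b\le\ell_b(x')$. Suppose that $s<t(x')$; the case $s>t(x')$ is analogous. For $\zeta>0$ put $\phi(x)=\ell_b(x)+\zeta(t(x)-s)$ and

$$\Omega=\{x\in P:t(x)>s,\ \phi(x)<\phi(x')+1\}.$$

This is a bounded open set containing $x'$. Since $\phi$ is affine, Theorem 5.2 gives $x''\in Z\cap\partial\Omega$ with $\phi(x'')\le\phi(x')$. As $x''\in P$, the only possibility is $t(x'')=s$. Thus

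$$\ell_b(x'')\le\ell_b(x')+\zeta(t(x')-s).$$

Letting $\zeta\downarrow0$ and using (12) for compactness proves the claim.

It follows that $\psi(b)=\min_{Z_s}\ell_b$ is attained and does not depend on $s$. The function $\psi$ is finite and concave, so it is differentiable at some $b$. Let $x$ minimize $\ell_b$ on $Z_s$. The function $b'\mapsto\ell_{b'}(x)-\psi(b')$ is nonnegative and vanishes at $b$, so

$$\langle\alpha,x\rangle=\frac{\partial\psi}{\partial b_\alpha}(b)\qquad(\alpha\in\mathcal A).$$

These equations determine $w=\pi x$, independently of $s$. Hence $w+se\in Z$ for all $s$. The bound on $w$ follows from $\ell_b(w)\le\ell_b(x_0)$ and (12). ■

**Proof of Theorem 5.1.** In case (a) the gradients lie on a line, and in case (b) they lie in a hyperplane.

Conversely, suppose that $\nabla F(S^n)$ is null. By (1) and (3), so is $\nabla f(\mathbb R^n)$. If $\pi\nabla f$ vanishes identically, then (a) holds. So assume that the set $V=\{x:\pi\nabla f(x)\ne0\}$ is nonempty.

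By Lemma 5.3, $\|\pi\nabla f\|$ is bounded on each cylinder $\{\|\pi x\|\le R\}$ by the maximum of $\|\nabla f\|$ on $B(0,2n^{5/2}R)$. Therefore $f(w+se)-f(w'+se)$ is a bounded function of $s$, for any $w,w'\in\mathbb R^n_0$. So any two vertical lines on which $\nabla f$ is constant carry the same value of $\langle e,\nabla f\rangle$. Using the lemma again, we see that $\langle e,\nabla f\rangle$ equals a constant $c_0$ on $V$, and that $V$ contains a vertical line.

Suppose that $\langle e,\nabla f(x)\rangle=c_1\ne c_0$ at some point $x$. Consider the closed set

$$C=\{x'\in x+\mathbb R^n_0:\langle e,\nabla f(x')\rangle=c_1\}.$$

Each point of $C$ has a neighbourhood that misses $V$, and on a small ball about that point $f$ depends only on $t(\cdot)$. So $C$ is also open in $x+\mathbb R^n_0$, and it must be the whole hyperplane. But this hyperplane meets the vertical line in $V$, a contradiction. Hence $\langle e,\nabla f\rangle\equiv c_0$, which gives (b). ■

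## 6 The eigenvalues of the Hessian

A function with a quadratic expansion need not be twice differentiable. We therefore first check that the usual area inequality remains valid.

**Lemma 6.1** *Let $F$ be a $C^1$ function on a Euclidean space $E$, with a quadratic expansion at every point. Then for every compact set $A$,*

$$\operatorname{vol}\nabla F(A)\le\int_A|\det\nabla^2F|.$$

**Proof.** The map $\nabla^2F$ is Borel, being a pointwise limit of second difference quotients. The closed sets

$$E_k=\{x:|F(x+h)-F(x)-\langle\nabla F(x),h\rangle|\le k\|h\|^2\text{ whenever }\|h\|\le1/k\}$$

cover $E$. Fix $x\in E_k$, and let $Q$ be $F$ minus its quadratic expansion at $x$. Put $C=k+\|\nabla^2F(x)\|$. For $x'\in E_k$ and $\|h\|\le1/k$ we have

$$|\langle\nabla Q(x'),h\rangle|\le|Q(x'+h)|+|Q(x')|+C\|h\|^2 .$$

Let $\delta=\|x'-x\|$ and take $\|h\|=\vartheta\delta$, with $\vartheta\in(0,1)$ fixed. This gives $\|\nabla Q(x')\|\le C\vartheta\delta+o(\delta)$ as $\delta\to0$. Since $\vartheta$ is arbitrary,

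$$\nabla F(x')=\nabla F(x)+\nabla^2F(x)(x'-x)+o(\|x'-x\|)\quad\text{as }x'\to x\text{ in }E_k. \tag{13}$$

In particular, $E_k$ is the union over $j$ of the closed sets

$$\{x\in E_k:\|\nabla F(x')-\nabla F(x)\|\le j\|x'-x\|\text{ for all }x'\in E_k\text{ with }\|x'-x\|<1/j\}.$$

So $A$ splits into countably many Borel pieces, each contained in some $E_k$, on which $\nabla F$ is Lipschitz. Extend $\nabla F$ from a piece to a Lipschitz map on $E$. By (13), the derivative of the extension is $\nabla^2F$ at every density point of the piece at which that derivative exists. Apply the area formula [3, 3.2.3] to each piece and add. ■

Combining this lemma with Corollary 4.2(ii) gives the estimate announced in the Introduction.

**Theorem 6.2** *Let $F$ be a $C^1$ spectral function on $S^n_0$ with a quadratic expansion at every point. Then for every $X\in S^n_0$,*

$$|F(X)-F(0)|\le500\,n^{11/2}\|X\|\left(\frac1{\omega_\nu}\int_{B(0,40n^2\|X\|)}|\det\nabla^2F|\right)^{1/\nu}.\qquad■$$

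**Note 6.3** *By [12, Theorem 4.1], the quadratic expansions may equally be assumed for $f$. The same theorem shows that, when $x=\lambda(Y)$ has distinct entries,*

$$\det\nabla^2F(Y)=\det\nabla^2f(x)\prod_{i<j}\frac{(\nabla f(x))_i-(\nabla f(x))_j}{x_i-x_j}.$$

We can now answer the first part of our question, for any constant eigenvalue.

**Theorem 6.4** *Let $F$ be a $C^1$ spectral function on $S^n$ with a quadratic expansion at every point, and let $\kappa\in\mathbb R$. The following are equivalent:*

*(i) $\kappa$ is an eigenvalue of $\nabla^2F(X)$ for almost every $X$;*

*(ii) $\kappa$ is an eigenvalue of $\nabla^2F(X)$ for every $X$;*

*(iii) $F-\frac\kappa2\|\cdot\|^2$ satisfies (a) or (b) of Theorem 5.1.*

*When they hold, either the multiplicity of $\kappa$ is at least $\dim S^n-1$ everywhere, or it is exactly $1$ on a set of positive measure.*

**Proof.** The function $\|\cdot\|^2$ is spectral, so we may assume that $\kappa=0$. Lemma 6.1 and Theorem 5.1 show that (i) implies (iii).

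Assume (iii). Quadratic expansions are unique, so the kernel of $\nabla^2F(X)$ contains $S^n_0$ in case (a), and contains $I$ in case (b). This gives (ii), which implies (i).

Finally, suppose that (b) holds and (a) fails. Then the restriction of $F$ to $S^n_0$ is not constant. By Theorem 6.2, its Hessian is nonsingular on a subset of $S^n_0$ of positive measure. At the points of that subset, and at their translates by multiples of $I$, the kernel of $\nabla^2F$ is exactly $\mathbb RI$. ■

Theorem 6.2 involves only a bounded region. It therefore also applies to functions with restricted domains, such as the positive definite cone.

**Corollary 6.5** *Let $F$ be a real analytic spectral function on a connected, open, orthogonally invariant subset of $S^n$ that contains a multiple of $I$. Then either $\nabla F(X)$ is a multiple of $I$ for all $X$, or the kernel of $\nabla^2F(X)$ has dimension at most one for almost all $X$.*

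**Proof.** The determinant of the restriction of the Hessian form to $S^n_0$ is an analytic function of $X$. If it is not identically zero, then it is nonzero almost everywhere, and the second alternative holds.

Suppose it is identically zero, and let $t_0I$ belong to the domain. For $t$ near $t_0$, multiply the function $X\mapsto F(tI+X)$ on $S^n_0$ by a fixed smooth radial cutoff that equals $1$ near $0$. Theorem 6.2 gives $F(tI+X)=F(tI)$ for all small traceless $X$, uniformly in $t$. So the traceless part of $\nabla F$ vanishes near $t_0I$. By analyticity it vanishes everywhere. ■

## 7 Examples

**Example 7.1** The radius in Corollary 4.2(i) must decrease with $n$. Consider $F(X)=\log\operatorname{tr}\exp X$ on $S^n_0$. Its gradients lie in the closed convex set

$$\{G\in S^n_0:G+I/n\text{ is positive semidefinite}\}.$$

By orthogonal invariance, a largest ball in this set may be centred at $0$, and its radius is $1/\sqrt{n(n-1)}$. Along $X=s(e^1(e^1)^T-I/n)$, the quotient $(F(X)-F(0))/\|X\|$ tends to $\sqrt{(n-1)/n}$ as $s\to\infty$. So the best constant in place of $250\,n^{5/2}$ is at least $n-1$.

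**Example 7.2** The ball cannot always be centred at the origin. Take $n=4$ and $F(X)=\operatorname{tr}X^3$ on $S^4_0$. In the orthonormal coordinates given by

$$x=\tfrac12(a+b+c,\ a-b-c,\ -a+b-c,\ -a-b+c)^T,$$

we have $f=3abc$ and $\nabla f=3(bc,ac,ab)$. Hence $\operatorname{tr}\big(\nabla F(X)^3\big)=81(abc)^2\ge0$. The gradient range misses at least half of every ball centred at $0$.

**Example 7.3** The region of integration in Theorem 6.2 must grow with $n$. On $S^n_0$ let

$$F(X)=\sum_i\max\{\lambda_i(X)-\tfrac12,0\}^3 .$$

This function is $C^2$ by [11], and $F(X)>F(0)$ for some $X$ of norm $1$.

If $\|Y\|<\frac12\sqrt{n-1}$, then at least two eigenvalues of $Y$ are less than $\frac12$. Let $u,v$ be corresponding orthonormal eigenvectors. The gradient is constant near $Y$ along the direction $uu^T-vv^T$, so $\det\nabla^2F(Y)=0$. Thus $40n^2$ cannot be replaced by any number below $\frac12\sqrt{n-1}$, whatever constant multiplies the integral.

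**Example 7.4** Theorems 5.1 and 6.4 require the whole space. On the positive definite cone, $F(X)=(\det X)^{1/n}$ is homogeneous of degree one, so $X$ lies in the kernel of $\nabla^2F(X)$. Yet $F$ is neither a function of the trace nor affine in the direction $I$. This is the second alternative of Corollary 6.5.

**Example 7.5** Invariance under the even permutations alone is not enough for Theorem 4.1. Let $n\ge4$. If $Q\ne I$ is an even permutation matrix, then $Q-I$ has rank at least two on $\mathbb R^n_0$.

Choose a nonzero $v\in\mathbb R^n_0$ outside the ranges of those $Q-I$ that have rank exactly two. Then no range of a matrix $Q-I$, with $Q\ne I$ even, is contained in $\operatorname{span}\{v,Qv\}$. For generic $a\in\mathbb R^n_0$ we therefore have $(Q-I)a\notin\operatorname{span}\{v,Qv\}$ for all such $Q$. This means that the images $Q\Lambda$ of the line $\Lambda=a+\mathbb Rv$ under the even permutations are pairwise disjoint.

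Let $\phi$ be a smooth function with $\phi(0)=1$, supported close enough to $0$ that the terms of

$$f(x)=\sum_{Q\text{ even}}\phi\big(\operatorname{dist}(x,Q\Lambda)^2\big)$$

have disjoint supports. Then $f$ is smooth, nonconstant and invariant under all even permutations. Its gradients lie in the finite union of the hyperplanes $(Qv)^\perp$.
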